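# A Short Proof of the Chen–Tang–Zhang–Zeng Theorem on Proximal ADMM for Mixed Poisson-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Tang, Zhang and Zeng introduced a proximal bilinear constraint ADMM for restoring images degraded by mixed Poisson-Gaussian noise. Their theorem concerns a convex regularizer with Lipschitz gradient, large penalty parameters, a small step size, and an auxiliary sequence assumed to stay away from zero. It states that the iterates are bounded, that their successive differences vanish, and that their limit points are stationary. We give a short proof. Two inequalities obtained directly from the updates bound the iterates, without any use of descent. Compactness then replaces the coercivity analysis, and continuity of the iteration map replaces the subgradient estimates. Three hypotheses of the original theorem turn out to be unnecessary.

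*Mathematics subject classification:* 65K10, 68U10, 94A08.

*Key words:* Mixed Poisson-Gaussian noise, Alternating direction method of multipliers, Bilinear constraint, A priori bound.

## 1. Introduction

Images recorded by photon detectors contain Poisson noise from the counting process and Gaussian noise from the electronics. One family of restoration methods first transforms the data so that the noise becomes approximately of a single type [10]. Another family builds the mixed statistics into the data fidelity term. The exact likelihood [3] involves an infinite series, whereas the total variation infimal convolution (TV-IC) model of Lanza *et al.* [7] and Calatroni *et al.* [1] needs only a quadratic term and a Kullback-Leibler term.

Zhang *et al.* [14] solved the TV-IC denoising problem by applying the alternating direction method of multipliers (ADMM) to a reformulation with a bilinear constraint. Chen *et al.* [2] added a proximal term and obtained the proximal bilinear constraint ADMM (PBCA), which allows blur and has explicit updates. Their main result [2, Theorem 3.1] gives subsequential convergence to stationary points. It requires a smooth convex regularizer, suitable parameters, and a positive lower bound on one auxiliary sequence. As in [14], the proof begins with the descent of the augmented Lagrangian. It then bounds the Lagrangian below by an auxiliary function, proves in four cases that this function is coercive, and finally estimates six partial subgradients.

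The descent technique goes back to general studies of nonconvex ADMM by Hong *et al.* [5], Li and Pong [8], and Wang *et al.* [12]. These concern linear constraints. Gao *et al.* [4] allowed multiaffine constraints, but required a final block that enters linearly and whose range contains that of the multiaffine part. The bilinear constraint of PBCA has no such block. Thus these results do not apply directly, and we know of no proof of the theorem other than the one in [2].

In this paper we prove boundedness first. The key observation is that the bilinear constraint helps: the updates bound the product of its two variables, and each factor has a positive lower bound, so both factors are bounded. The remaining auxiliary variable satisfies a contraction estimate. The iteration is therefore an orbit of a continuous map in a compact set, and neither the auxiliary function nor the subgradient estimates are needed.

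Several ingredients are known. The multiplier identities and the descent inequality come from [2, 14], and we prove them again below. Identifying limit points as fixed points is a classical argument; see Zangwill [13]. Wang *et al.* [12] noted that coercivity can be omitted whenever boundedness is available by other means. Hong *et al.* [5] used a compact constraint set to bound the iterates after establishing descent. Closest to our first step are Si *et al.* [6, Lemma 3.2], who bounded the iterates of a Riemannian ADMM directly, using a compact manifold and a Lipschitz regularizer; see also the multiplier bounds of Lin *et al.* [9]. Our contribution is a direct bound for PBCA, where the constraint is bilinear and the regularizer need not be Lipschitz, together with the resulting short proof.

Section 2 recalls the model and the algorithm. Section 3 contains the proof and compares it with the original one, and Section 4 concludes.

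## 2. Review of the TV-IC Model and PBCA Algorithm

This section fixes the setting of [2]. Images are vectors in $\mathbb R^n$. Products, quotients, inequalities and scalar functions of vectors are taken componentwise, and $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm.

### 2.1. The TV-IC model

Let $f\in\mathbb R^n$ be the observed image and $H\in\mathbb R^{n\times n}$ the blur matrix. The regularizer is given by a matrix $L\in\mathbb R^{m\times n}$ and a convex function $\varphi:\mathbb R^m\to\mathbb R$. For positive real numbers $\lambda_1,\lambda_2,\epsilon,M$, set

$$
U=[0,M]^n,\qquad V=[\epsilon,\infty)^n,\qquad h(t)=\lambda_2(t-1-\ln t)\quad(t>0).
$$

The function $h$ is convex and nonnegative. In constrained form, the TV-IC model is

$$
\min_{u\in U,\ v\in V,\ w>0,\ y}\ \frac{\lambda_1}{2}\|f-v\|^2+\langle v,h(w)\rangle+\varphi(y)
\quad\text{s.t.}\quad Hu=w\cdot v,\quad Lu=y. \tag{2.1}
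$$

Write $z=(u,v,w,y,d_1,d_2)$, where $d_1,d_2$ are the multipliers. For penalties $\rho_1,\rho_2>0$, the augmented Lagrangian is defined on $\{z:w>0\}$ by

$$
\begin{aligned}
\mathcal L(z)={}&\frac{\lambda_1}{2}\|f-v\|^2+\langle v,h(w)\rangle+\varphi(y)+\delta_U(u)+\delta_V(v)\\
&+\langle d_1,Hu-w\cdot v\rangle+\frac{\rho_1}{2}\|Hu-w\cdot v\|^2
+\langle d_2,Lu-y\rangle+\frac{\rho_2}{2}\|Lu-y\|^2,
\end{aligned} \tag{2.2}
$$

where $\delta_S$ equals $0$ on $S$ and $+\infty$ elsewhere. For differentiable $\varphi$, a point is *stationary* if it satisfies

$$
0\in\partial_u\mathcal L,\quad 0\in\partial_v\mathcal L,\quad
\nabla_w\mathcal L=0,\quad \nabla_y\mathcal L=0,\quad
\nabla_{d_1}\mathcal L=0,\quad \nabla_{d_2}\mathcal L=0. \tag{2.3}
$$

### 2.2. The PBCA algorithm

Let $\alpha>0$, $P=\alpha^{-1}I-\rho_1H^\top H-\rho_2L^\top L$ and $\|x\|_P^2=\langle Px,x\rangle$. Starting from any $z^0$ with $w^0>0$, PBCA computes

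$$
\begin{cases}
u^{k+1}=\operatorname{argmin}_u\ \mathcal L(u,v^k,w^k,y^k,d_1^k,d_2^k)+\frac12\|u-u^k\|_P^2,\\
v^{k+1}=\operatorname{argmin}_v\ \mathcal L(u^{k+1},v,w^k,y^k,d_1^k,d_2^k),\\
w^{k+1}=\operatorname{argmin}_{w>0}\ \mathcal L(u^{k+1},v^{k+1},w,y^k,d_1^k,d_2^k),\\
y^{k+1}=\operatorname{argmin}_y\ \mathcal L(u^{k+1},v^{k+1},w^{k+1},y,d_1^k,d_2^k),\\
d_1^{k+1}=d_1^k+\rho_1(Hu^{k+1}-w^{k+1}\cdot v^{k+1}),\\
d_2^{k+1}=d_2^k+\rho_2(Lu^{k+1}-y^{k+1}).
\end{cases} \tag{2.4}
$$

Terms independent of the minimization variable are ignored in each subproblem. Solving the first-order conditions gives

$$
\begin{aligned}
u^{k+1}&=\Pi_U\Big(\alpha\big[Pu^k+H^\top(\rho_1w^k\cdot v^k-d_1^k)+L^\top(\rho_2y^k-d_2^k)\big]\Big),\\
v^{k+1}&=\max\left\{\epsilon,\ \frac{\lambda_1f-h(w^k)+w^k\cdot(d_1^k+\rho_1Hu^{k+1})}{\lambda_1+\rho_1(w^k)^2}\right\},\\
w^{k+1}&=\frac{b^k+\sqrt{(b^k)^2+4\rho_1\lambda_2v^{k+1}}}{2\rho_1v^{k+1}},\qquad b^k=d_1^k+\rho_1Hu^{k+1}-\lambda_2,\\
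y^{k+1}&=\operatorname{prox}_{\varphi/\rho_2}\big(Lu^{k+1}+d_2^k/\rho_2\big).
\end{aligned} \tag{2.5}
$$

Here $\operatorname{prox}_g(x)=\operatorname{argmin}_y\{g(y)+\frac12\|y-x\|^2\}$, and $\Pi_U=\operatorname{prox}_{\delta_U}$ is the projection onto $U$. The proximal map of a proper closed convex function is nonexpansive, that is, $1$-Lipschitz [11]. Hence (2.5) has the form

$$
z^{k+1}=T(z^k),\qquad T\ \text{continuous on}\ \{z:w>0\}.
$$

Moreover, $u^k\in U$ and $v^k\in V$ for all $k\ge1$.

## 3. Convergence Analysis

We use two assumptions, both of which are among the hypotheses of [2, Theorem 3.1].

**Assumption 3.1.** *The function $\varphi$ is convex and differentiable, and $\nabla\varphi$ is $L_\varphi$-Lipschitz.*

**Assumption 3.2.** *There is a constant $c>0$ such that $w^k\ge c$ for all $k\ge1$.*

### 3.1. Proof of the convergence theorem

After recording two identities for the multipliers, we proceed in three steps.

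**Step 1.** The updates confine the iterates to a compact set.

**Step 2.** On this set $\mathcal L$ is bounded, so its descent forces the successive differences to vanish.

**Step 3.** Limit points are then fixed points of $T$, and fixed points are stationary.

**Lemma 3.1.** *Under Assumption 3.1, the PBCA iterates satisfy*

$$
d_1^k=\lambda_2\Big(1-\frac1{w^k}\Big),\qquad d_2^k=\nabla\varphi(y^k)\qquad(k\ge1). \tag{3.1}
$$

*Proof.* In view of the multiplier updates, the optimality conditions for $w^k$ and $y^k$ read $v^k\cdot(h'(w^k)-d_1^k)=0$ and $\nabla\varphi(y^k)-d_2^k=0$. Divide the first by $v^k\ge\epsilon$. $\square$

**Remark 3.1.** Algorithm 3.1 of [2] uses (3.1) to replace $-h(w^k)+w^k\cdot d_1^k$ by $\lambda_2\ln w^k$ in the $v$-update. The proof above applies to that version too, since it needs only $v^k\ge\epsilon$ from the $v$-update. Both versions therefore satisfy (2.4) and (3.1) for $k\ge1$, and everything below covers both.

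**Lemma 3.2.** *If Assumptions 3.1 and 3.2 hold and $\rho_2>L_\varphi$, then the PBCA sequence $\{z^k\}$ is bounded.*

*Proof.* Let $k\ge1$. The vectors $u^k$ lie in the bounded set $U$. Substituting (3.1) into the $d_1$-update gives

$$
w^{k+1}\cdot v^{k+1}=Hu^{k+1}+\frac{\lambda_2}{\rho_1}\Big(\frac1{w^{k+1}}-\frac1{w^k}\Big)\le Hu^{k+1}+\frac{\lambda_2}{\rho_1c}. \tag{3.2}
$$

The product is thus bounded above. Since $w^{k+1}\ge c$ and $v^{k+1}\ge\epsilon$, both factors are bounded.

The nonexpansive map $\operatorname{prox}_{\varphi/\rho_2}$ sends $\nabla\varphi(0)/\rho_2$ to $0$. So (2.5) and (3.1) give

$$
\|y^{k+1}\|\le\Big\|Lu^{k+1}+\frac{\nabla\varphi(y^k)-\nabla\varphi(0)}{\rho_2}\Big\|\le\|Lu^{k+1}\|+\frac{L_\varphi}{\rho_2}\|y^k\|. \tag{3.3}
$$

As $L_\varphi/\rho_2<1$, the sequence $\{y^k\}$ is bounded. Finally, (3.1) bounds both multipliers. $\square$

**Theorem 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold and that*

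$$
\alpha(\rho_1\|H\|^2+\rho_2\|L\|^2)<1,\qquad \rho_1>\frac{\sqrt2\,\lambda_2}{\epsilon c^2},\qquad \rho_2>\sqrt2\,L_\varphi. \tag{3.4}
$$

*Then the PBCA sequence $z^k=(u^k,v^k,w^k,y^k,d_1^k,d_2^k)$ has the following properties.*

*(i) It is bounded, and hence has a limit point.*

*(ii) $\sum_k\|z^{k+1}-z^k\|^2<\infty$. In particular, the successive differences of all six variables tend to zero.*

*(iii) All of its limit points are stationary points of $\mathcal L$.*

*Proof.* (i) This follows from Lemma 3.2. The closure $K$ of $\{z^k:k\ge1\}$ is therefore a compact subset of $\{z:u\in U,\ v\in V,\ w\ge c\}$. On this set $\mathcal L$ is finite and continuous, so it is bounded on $K$.

(ii) Fix $k\ge1$ and write $\Delta u=u^{k+1}-u^k$, and likewise for the other variables. The quadratic terms in the four subproblems of (2.4) have Hessians

$$
\alpha^{-1}I,\qquad \operatorname{diag}\big(\lambda_1+\rho_1(w^k)^2\big),\qquad \operatorname{diag}\big(\rho_1(v^{k+1})^2\big),\qquad \rho_2I,
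$$

and the remaining terms are convex. The subproblems are thus strongly convex with moduli $1/\alpha$, $\lambda_1$, $\rho_1\epsilon^2$ and $\rho_2$. Moving from $x$ to the minimizer $x^+$ lowers a $\mu$-strongly convex function by at least $\frac\mu2\|x^+-x\|^2$. Each primal step lowers $\mathcal L$ by at least the corresponding amount, because the proximal term vanishes at $u^k$ and is nonnegative by (3.4).

The multiplier steps raise $\mathcal L$ by exactly $\|\Delta d_1\|^2/\rho_1+\|\Delta d_2\|^2/\rho_2$, and (3.1) yields

$$
\|\Delta d_1\|=\lambda_2\Big\|\frac{\Delta w}{w^k\cdot w^{k+1}}\Big\|\le\frac{\lambda_2}{c^2}\|\Delta w\|,\qquad \|\Delta d_2\|\le L_\varphi\|\Delta y\|. \tag{3.5}
$$

Consequently,

$$
\begin{aligned}
\mathcal L(z^k)-\mathcal L(z^{k+1})\ge{}&\frac1{2\alpha}\|\Delta u\|^2+\frac{\lambda_1}2\|\Delta v\|^2\\
&+\Big(\frac{\rho_1\epsilon^2}2-\frac{\lambda_2^2}{\rho_1c^4}\Big)\|\Delta w\|^2+\Big(\frac{\rho_2}2-\frac{L_\varphi^2}{\rho_2}\Big)\|\Delta y\|^2.
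\end{aligned} \tag{3.6}
$$

All four coefficients are positive by (3.4). The left side telescopes and $\mathcal L$ is bounded on $K$, so the primal differences are square summable. By (3.5), so are the differences of the multipliers.

(iii) Let $z^{k_j}\to z^*$. Then $z^*\in K$, so $T$ is continuous at $z^*$, and (ii) gives

$$
T(z^*)=\lim_{j\to\infty}z^{k_j+1}=z^*.
$$

Thus (2.4) holds with $z^*$ in place of both $z^k$ and $z^{k+1}$. The proximal term has zero gradient at $u^*$, so the optimality conditions of the four subproblems are the first four conditions in (2.3). The multiplier updates give $Hu^*=w^*\cdot v^*$ and $Lu^*=y^*$, which are the last two. $\square$

### 3.2. Comparison with the original proof

Theorem 3.1 contains all the conclusions of [2, Theorem 3.1]. That result assumes everything we do, and also that

- (a) $\|Hu\|^2+\|Lu\|^2\ge\bar c^{\,2}\|u\|^2$ for some $\bar c>0$ and all $u$;
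- (b) $\varphi$ is coercive;
- (c) $\rho_1>1$.

These conditions serve the coercivity argument of [2], and they disappear with it. Table 3.1 lists the differences between the proofs.

Table 3.1: Ingredients of the two proofs.

| Task | Proof in [2], with its numbering | Present proof |
|---|---|---|
| Boundedness | Descent and a four-case coercivity proof for an auxiliary function $G$ (Lemma 3.5) | Inequalities (3.2) and (3.3), valid for all $\alpha,\rho_1>0$ |
| Lower bound for $\mathcal L(z^k)$ | Comparison with $G$ in (3.19) | Compactness |
| Descent | Lemmas 3.2–3.4 | The same mechanism, (3.5) and (3.6) |
| Stationarity | Six subgradient estimates (3.20)–(3.25) | $T(z^*)=z^*$ |

**Remark 3.2.** The box $U$ is part of the model in [2], and we use its boundedness only to bound $\{u^k\}$. The theorem also extends to $M=\infty$ if (a) and (b) are restored, by a shortened form of the lower bound in [2]. Indeed, (3.6) does not depend on $M$. By (3.1) and $\rho_2\ge L_\varphi$, the three terms of (2.2) containing $y$ add up to at least $\varphi(Lu^k)$ at $z^k$. Completing the square in the bilinear residual then gives, for $k\ge1$,

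$$
\mathcal L(z^1)\ge\mathcal L(z^k)\ge\frac{\lambda_1}2\|f-v^k\|^2+\epsilon\sum_ih(w_i^k)+\varphi(Lu^k)-\frac{\|d_1^k\|^2}{2\rho_1}.
$$

Since $d_1^k$ is bounded by (3.1), this bounds $v^k$, $w^k$ and $Lu^k$. The equality in (3.2) then bounds $Hu^k$, and (a) bounds $u^k$. The rest of the proof is unchanged.

## 4. Conclusions

We have given a short proof of the convergence theorem of Chen, Tang, Zhang and Zeng for PBCA. Under Assumptions 3.1 and 3.2 and the parameter conditions (3.4), the iterates are bounded, their successive differences are square summable, and every limit point is stationary. The proof rests on two direct bounds, one descent inequality and the continuity of the iteration map, and it removes three of the original hypotheses. As in [2], the positive lower bound on $\{w^k\}$ remains an assumption, and convergence of the whole sequence is not asserted.
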